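# The Exact Convergence Rate of the Barrier Method for Learning Multiple Tasks and their Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Several tasks and their relations can be learned together through a convex program in the predictors and a structure matrix $A$. Ciliberto, Mroueh, Poggio and Rosasco solve this program by adding the barrier $\delta^2\operatorname{tr}(A^{-1})$. They prove, without a rate, that the perturbed minimizers approach the true ones as $\delta\to0$. We determine the exact worst-case rate for quadratic losses, every Schatten penalty $\|A\|_p^p$ and every number $T\ge2$ of tasks. The error is of order $\delta^{\gamma}$, where $\gamma=2/(p+1)$ for $p>1$ and

$$\gamma=\frac{2}{3\,(2^{T-1}-1)}$$

for the trace penalty $p=1$. We then construct an ordinary multi-task regression problem, with binary inputs and outputs in $\{0,1,2\}$, on which inverse polynomial accuracy requires $\delta$ to be doubly exponentially small in $T$. Finally, when the error is measured against the smallest eigenvalue of $A$, no spectral barrier improves the worst-case exponent by a factor of two.

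## 1 Introduction

A multi-task method that learns task relations returns a predictor for each task and a matrix describing how the tasks are related. These objects, rather than the value of the objective, are what a user applies and interprets. An optimization guarantee should therefore control their distance from the solution.

In the framework of Ciliberto et al. [7], which extends that of Argyriou, Evgeniou and Pontil [2], the guarantee has two parts. Block coordinate methods solve a problem perturbed by a barrier of weight $\delta^2$ [7, Cor. 3.4]. The minimizers of that problem approach the solution set as $\delta\to0$ [7, Thm. 3.3]. The second statement gives no way to choose $\delta$, and the error it concerns remains however many iterations are run.

This work establishes how far that statement can be strengthened. We find its optimal quantitative form in the setting for which [7] gives closed form updates, namely quadratic losses and Schatten penalties. The exponent is independent of $T$ for $p>1$ and tends to one as $p\downarrow1$. At $p=1$, which is multi-task feature learning, it drops to about $\frac43 2^{-T}$. The upper bound is stronger than what error bounds for semidefinite systems give. The lower bounds are explicit and hold for all $\delta\le1$.

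Sec. 2 recalls the problem and the main external tool. Sec. 3 presents the results and constructions, and Sec. 4 relates them to the literature. Proofs are in the Appendix.

**Notation.** $S^n$, $S^n_+$ and $S^n_{++}$ are the symmetric, positive semidefinite (PSD) and positive definite $n\times n$ matrices. The norm $\|\cdot\|$ is Euclidean on vectors, Frobenius on matrices, and the induced norm on linear maps between these spaces. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Coordinate vectors are denoted $e_i$. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$.

## 2 Background

### 2.1 The Convex Problem and its Barrier

Factor the kernel matrix of [7] as $K=XX^\top$, with $X$ of full column rank $d$, and replace the coefficient matrix $C$ by $W=X^\top C\in\mathbb R^{d\times T}$. Distances to the solution set change only by factors depending on $K$.

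A *quadratic loss* is a function $\|\mathcal MW-y\|^2$ with $\mathcal M:\mathbb R^{d\times T}\to\mathbb R^m$ linear. We call it *entrywise* if $(\mathcal MW)_i=\langle x_i,We_{t_i}\rangle$ for an input $x_i$ and a task $t_i$. This is least squares regression with one training set per task.

Take the penalty $F(A)=\|A\|_p^p$ with $p\ge1$. Rescaling $A$ and the loss removes the regularization parameter, and the convex problem of [7] becomes

$$\min_{A\in S^T_+,\ \operatorname{Ran}(W^\top)\subseteq\operatorname{Ran}(A)}\ \|\mathcal MW-y\|^2+\operatorname{tr}(A^\dagger W^\top W)+\tfrac1p\operatorname{tr}(A^p).\tag{$\mathcal R$}$$

The perturbed problem is

$$\min_{A\in S^T_{++},\ W}\ \|\mathcal MW-y\|^2+\operatorname{tr}\big(A^{-1}(W^\top W+\delta^2I)\big)+\tfrac1p\operatorname{tr}(A^p).\tag{$\mathcal S^\delta$}$$

Its minimizer $(W_\delta,A_\delta)$ is unique. Indeed, the objective is jointly convex, the barrier is strictly convex in $A$, and the objective is strictly convex in $W$ for fixed $A$. The minimizer satisfies

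$$W_\delta A_\delta^{-1}=\mathcal M^*(y-\mathcal MW_\delta),\qquad A_\delta^{p+1}=W_\delta^\top W_\delta+\delta^2I.\tag{1}$$

We study

$$\operatorname{err}(\delta)=\inf\big\{\|W_\delta-W_*\|+\|A_\delta-A_*\|:\ (W_*,A_*)\text{ minimizes }(\mathcal R)\big\}.$$

Theorem 3.3 of [7] says that $\operatorname{err}(\delta)\to0$.

**Remark 2.1** (Arbitrary convex penalties). Some restriction on $F$ is needed to obtain a rate. Take $T=1$, $y=0$ and $F(a)=\varphi(a-1)$, where $\varphi$ is convex and differentiable and vanishes exactly on $(-\infty,0]$. The optimal $a$ form the interval $[0,1]$, while $a_\delta^2\varphi'(a_\delta-1)=\delta^2$. If $\varphi$ is flat at zero, the error decays more slowly than any power of $\delta$.

### 2.2 Error Bounds for Semidefinite Systems

We use facial reduction [6] and Sturm's error bound [13, Thm. 3.3] in the following form (see also [12, Sec. 2]).

**Theorem 2.2.** *Let $\mathcal L\subseteq S^n$ be an affine subspace with $\mathcal F=\mathcal L\cap S^n_+$ nonempty. There is an integer $s\ge0$ such that, on bounded subsets of $S^n_+$,*

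$$\operatorname{dist}(A,\mathcal F)\lesssim\operatorname{dist}(A,\mathcal L)^{2^{-s}}.$$

*If $\mathcal F=\{0\}$, then $s=0$. Otherwise there are subspaces $\mathbb R^n=E_0\supsetneq\dots\supsetneq E_s\ne\{0\}$ and matrices $Q_1,\dots,Q_s\in S^n$ such that:*

- *$\langle Q_j,A\rangle=0$ for all $A\in\mathcal L$;*
- *the quadratic form $Q_j$, restricted to $E_{j-1}$, is PSD with null space $E_j$;*
- *every matrix in $\mathcal F$ has range in $E_s$.*

The integer $s$ is called the singularity degree.

## 3 Convergence Rates and their Limits

### 3.1 The Exact Exponent

For $T\ge2$, set

$$\gamma_T=\frac{2}{3\,(2^{T-1}-1)}.$$

**Theorem 3.1.** *Let $T\ge2$. Put $\gamma=2/(p+1)$ if $p>1$ and $\gamma=\gamma_T$ if $p=1$.*

*(a) **Upper bound:** For every quadratic loss with $T$ tasks, $\operatorname{err}(\delta)=O(\delta^\gamma)$ as $\delta\to0$.*

*(b) **Lower bound:** For some quadratic loss with $T$ tasks, $(\mathcal R)$ has a unique minimizer and $\operatorname{err}(\delta)\ge c\,\delta^\gamma$ for all $\delta\in(0,1]$, with $c>0$.*

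Part (a) assumes neither uniqueness nor strict complementarity. For $p=1$ and $T=2,3,4,5$ the exponents are $\frac23,\frac29,\frac2{21},\frac2{45}$. The slow convergence cannot be seen in the predictions on the training set, which obey a much better bound.

**Proposition 3.2.** *Let $p=1$ and let $(W_*,A_*)$ minimize $(\mathcal R)$. Then*

$$\|\mathcal MW_\delta-\mathcal MW_*\|\le(2T^2\|\mathcal M\|)^{1/3}\,\delta^{2/3}.$$

The exponent $2/3$ is attained by both examples below.

### 3.2 Slowly Converging Problems: Examples

**Example I (extremal quadratic loss).** Let $N=T-1$ and index the rows of $W$ by $0,\dots,T$. Set $y=2e_T\in\mathbb R^T$ and

$$(\mathcal MW)_k=\begin{cases}W_{11}+W_{0N}+W_{0T},&k=1,\\ W_{kk}-W_{k-1,T},&2\le k\le N,\\ W_{11}+\dots+W_{TT},&k=T.\end{cases}$$

**Example II (multi-task regression).** Let $N\ge2$ be even and $T=N+3$. Name the tasks $1,\dots,N,\star,f,g$. Put $t(k)=f$ for odd $k$ and $t(k)=g$ for even $k$. Inputs have one coordinate per task and an additional coordinate $0$. There are $2T-1$ training examples:

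| Task | Input | Output | Range |
|---|---|---|---|
| $t$ | $e_t$ | $2$ | every task $t$ |
| $f$ | $e_g$ | $0$ | |
| $t(k)$ | $e_{k-1}+e_k$ | $1$ | $1\le k\le N$ |
| $\star$ | $e_0+e_N$ | $1$ | |

**Theorem 3.3.** *Let $p=1$. In both examples $(\mathcal R)$ has a unique minimizer $(W_*,A_*)$. For an absolute constant $C$ and all $\delta\in(0,1]$,*

$$\min\{\|W_\delta-W_*\|,\ \|A_\delta-A_*\|\}\ \ge\ T^{-C}\,\delta^{\frac{2}{3(2^N-1)}}.$$

*The exponent is $\gamma_T$ in Example I and $\gamma_{T-2}$ in Example II.*

In Example II, both the predictors and the structure are therefore wrong by at least $T^{-C}/2$ whenever $2^{-2^{T-3}}\le\delta\le1$. Reaching that accuracy requires a parameter $\delta$ whose binary expansion has exponentially many digits.

The following informal calculation explains the exponent. A small eigenvalue $\varepsilon$ of $A$ costs $\varepsilon^2$ in the loss and $\delta^2/\varepsilon$ in the barrier, so $\varepsilon\approx\delta^{2/3}$. Feature $0$ is unused at the solution, but it can absorb part of the residual. It does so more cheaply if the two tasks that see it are correlated, and a spurious correlation $x$ gains about $\varepsilon^2x$. A chain of PSD constraints turns $x$ into an entry of size $x^{2^{N-1}}$ next to the smallest eigenvalue, at a cost of about $\varepsilon x^{2^N}$. Gain and cost balance when $x^{2^N-1}\approx\varepsilon$.

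### 3.3 Other Barriers

One might hope to do better with a log-determinant barrier, a steeper power, or a floor on the eigenvalues. Their parameters are not comparable, but each serves to keep $A$ away from singularity. We therefore measure the error against $\lambda_{\min}(A)$.

**Theorem 3.4.** *Consider Example I, and let $(W_*,A_*)$ be its solution for $p=1$. Let $G:S^T_{++}\to\mathbb R\cup\{+\infty\}$ be any function of the eigenvalues, convex or not. Every local minimizer, with finite value, of*

$$\|\mathcal MW-y\|^2+\operatorname{tr}(A^{-1}W^\top W)+G(A)$$

*satisfies*

$$\|W-W_*\|+\|A-A_*\|\ \ge\ c_T\,\lambda_{\min}(A)^{1/2^{T-2}},$$

*where $c_T>0$ depends only on $T$.*

**Corollary 3.5.** *For $p=1$, $T\ge3$ and every quadratic loss,*

$$\operatorname{err}(\delta)=O\big(\lambda_{\min}(A_\delta)^{1/(2^{T-1}-1)}\big).$$

*No spectral barrier achieves twice this exponent on all instances.*

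## 4 Previous Work: Comparison and Discussion

**Barriers and Smoothing.** The convergence statements in [2, 7] are qualitative. For $p=1$, eliminating $A$ from $(\mathcal S^\delta)$ gives a smoothed nuclear norm of the kind used in iteratively reweighted least squares. Iteration bounds for such methods are known for sums of norms [4] and for low-rank recovery [10]. Our lower bounds concern the exact minimizer, so they apply to any solver of $(\mathcal S^\delta)$. Wang, Zhang and Xu [15] study smoothing bias for the nuclear norm restricted to a line of matrices. We know of no earlier determination of the worst-case exponent for $T$ tasks.

**Error Bounds.** Zhou and So [16] prove a Lipschitz error bound for nuclear norm regularization under strict complementarity, and show that it can fail otherwise. Without that assumption the standard tool is Sturm's bound [13]. The objective gap of the barrier is $O(\delta)$, which gives residuals $O(\sqrt\delta)$ and then the exponent $2^{-T}$. Even with the optimal residual bound of Proposition 3.2, Sturm's theorem gives only $\frac43 2^{-T}$. This is $\frac13$ for two tasks and $\frac16$ for three, against the true values $\frac23$ and $\frac29$. We close the gap by comparing $A_\delta$ with an average of minimizers at smaller values of $\delta$.

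**Degenerate Semidefinite Programs.** The repeated squaring chain in our examples is Sturm's [13]. Tanigawa [14] obtains singularity degree at least $\lfloor(n-1)/3\rfloor$ in PSD matrix completion. Such chains show that nearly feasible points can be far from the solution, but do not force a given path to be far from it [12, Sec. 4]. In our examples the additional feature does this, and in Example I it does so for every spectral barrier.

**Central Paths.** For the log-determinant central path of an $n\times n$ semidefinite program, Mohammad-Nezhad and Terlaky bound the distance to the solution set by $O(\mu^{2^{1-n}})$ (see [3, Prop. 2.3]). De Klerk [8, Ex. 3.3] gives an example with an exponentially small exponent, and [12] treats related infeasible paths. These results are specific to the logarithmic barrier. From this literature, in particular [3], we borrow the use of semialgebraic expansions of the path.

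## 5 Conclusions

For quadratic losses and Schatten penalties, the convergence theorem of [7] holds with the exponents of Theorem 3.1 and with no larger ones. The Frobenius penalty of output kernel learning [9] has exponent $2/3$ for any number of tasks. The trace penalty has an exponentially small exponent, and changing the spectral barrier does not repair this. These are worst-case statements about degenerate data.

We have not determined the exact exponent within the subclass of entrywise losses. For odd $T\ge5$ it lies between $\gamma_T$ and $\gamma_{T-2}$, whose ratio tends to four.

# Appendix

## Schatten Penalties with $p>1$

*Proof (Theorem 3.1 for $p>1$).* Let $q=2p/(p+1)\in(1,2)$. Minimizing $(\mathcal R)$ over $A$ gives $A=(W^\top W)^{1/(p+1)}$ and leaves twice the function

$$J(W)=\tfrac12\|\mathcal MW-y\|^2+\tfrac1q\sum_i\sigma_i(W)^q.$$

If $\phi$ is even, convex and differentiable, then $\sum_i\phi(\sigma_i(W))$ is convex, and its gradient is obtained by applying $\phi'$ to the singular values [11]. On any bounded interval, $|\sigma|^q/q-c\sigma^2$ is convex for some $c>0$. Hence $J$ is strongly convex on bounded sets and has a unique minimizer $W_*$. Comparison with $W=0$ shows that $W_\delta$ is bounded for $\delta\le1$.

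Form $W'$ from $W_\delta$ by replacing each singular value $\sigma$ with

$$\sigma'=\sigma t^\beta,\qquad t=\frac{\sigma}{\sqrt{\sigma^2+\delta^2}},\qquad\beta=\frac{2-q}{q-1}.$$

Then $0\le\sigma-\sigma'\le\max(1,\beta)\,\sigma(1-t)\le\max(1,\beta)\,\delta$. Also $(\sigma')^{q-1}=\sigma(\sigma^2+\delta^2)^{-1/(p+1)}$, so (1) gives

$$\nabla J(W')=\mathcal M^*\mathcal M(W'-W_\delta)=O(\delta).$$

Strong convexity yields $\|W_\delta-W_*\|\lesssim\delta$.

The map $W\mapsto(W^\top W)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [1]. Therefore

$$(W_\delta^\top W_\delta+\delta^2I)^{1/2}=(W_*^\top W_*)^{1/2}+O(\delta).$$

For PSD matrices and $\theta\in(0,1]$ one has $\|H^\theta-H'^\theta\|_{\rm op}\le\|H-H'\|_{\rm op}^\theta$ [5, Thm. X.1.1]. Taking $\theta=2/(p+1)$ proves (a).

For (b), take $y=0$. The unique solution is $(0,0)$, while $A_\delta=\delta^{2/(p+1)}I$. ∎

## The Trace Penalty: Basic Estimates

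From now on $p=1$. Eliminating $A$ from $(\mathcal R)$ leaves $\|\mathcal MW-y\|^2+2\|W\|_*$. Given $W_*$, set

$$b=\mathcal MW_*,\qquad Z=\mathcal M^*(y-b).$$

Then $W_*$ is optimal exactly when $\|Z\|_{\rm op}\le1$ and $\langle Z,W_*\rangle=\|W_*\|_*$. Fix such a $W_*$. Expanding the squares shows that the objective of $(\mathcal R)$ exceeds its minimum by

$$\|\mathcal MW-b\|^2+\operatorname{tr}\big((W-ZA)A^\dagger(W-ZA)^\top\big)+\operatorname{tr}\big(A(I-Z^\top Z)\big).$$

The minimizers are therefore the pairs $(ZA,A)$ with $A$ in

$$\mathcal F=\{A\in S^T_+:\ A(I-Z^\top Z)=0,\ \ \mathcal M(ZA)=b\}.\tag{2}$$

For $\delta\le1$ write $W=W_\delta$, $A=A_\delta$ and

$$\varepsilon=\delta^{2/3},\qquad u=\mathcal MW-b,\qquad U=\mathcal M^*u,\qquad Z_\delta=Z-U.$$

Conditions (1) become

$$W=Z_\delta A,\qquad P:=I-Z_\delta^\top Z_\delta=\varepsilon^3A^{-2}.\tag{3}$$

*Proof (Proposition 3.2).* Let $h(Z)=\operatorname{tr}(I-Z^\top Z)^{1/2}$. Stacking $Z$ on $(I-Z^\top Z)^{1/2}$ gives a matrix of spectral norm one. Stacking $W$ on $\delta I$ gives a matrix of nuclear norm $\operatorname{tr}A$. Pairing them and using (3),

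$$\langle Z,W\rangle+\delta h(Z)\le\operatorname{tr}A=\langle Z_\delta,W\rangle+\delta h(Z_\delta).$$

By Weyl's inequality, the ordered eigenvalues of $Z^\top Z$ and $Z_\delta^\top Z_\delta$ differ by at most $2\|U\|$. Thus

$$\|u\|^2+\langle u,b\rangle=\langle Z-Z_\delta,W\rangle\le\delta T\,(2\|\mathcal M\|\|u\|)^{1/2}.\tag{4}$$

Moreover $\langle u,b\rangle=\|W_*\|_*-\langle Z_\delta,W_*\rangle\ge0$, because $\|Z_\delta\|_{\rm op}\le1$. The claim follows. ∎

**Lemma A.1.** *The following hold with constants bounded by a polynomial in $T$, $\|\mathcal M\|$ and $\|y\|$.*

*(a) $\|u\|\lesssim\varepsilon$, $\ 0\le\langle u,b\rangle\lesssim\varepsilon^2$, and $\|A\|\lesssim1$.*

*(b) $W=ZA+O(\varepsilon)$, $\ \mathcal M(ZA)=b+O(\varepsilon)$, and $A(I-Z^\top Z)=O(\varepsilon)$.*

*(c) If $Z^\top Z=I$, then $P=Z^\top U+U^\top Z-U^\top U$, $\ \|P\|\lesssim\|u\|\lesssim\varepsilon$, and $\lambda_{\min}(A)\gtrsim\varepsilon$.*

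*Proof.* The first two bounds come from (4). Comparison with $W=0$ gives $2\operatorname{tr}A\le\|y\|^2+2T\delta$. For (b), use $W=ZA-UA$ and $A(I-Z^\top Z)=AP+O(\varepsilon)$. Here $AP=\delta^2A^{-1}=O(\delta)$, since $A\succeq\delta I$. Part (c) follows from (3). ∎

## The Trace Penalty: Upper Bound

*Proof (Theorem 3.1(a) for $p=1$).* Constants may depend on the instance, and $\varepsilon$ is small. By Lemma A.1(b), it suffices to prove

$$\operatorname{dist}(A,\mathcal F)\lesssim\varepsilon^{1/(2^{T-1}-1)}.$$

**Step 1: reduction to the largest singularity degree.** Let $E=\operatorname{Ker}(I-Z^\top Z)$. Let $\mathcal L$ be the affine space of symmetric matrices $H$ with range in $E$ and $\mathcal M(ZH)=b$. By Lemma A.1(b), the compression of $A$ to $E$ is within $O(\varepsilon)$ of both $A$ and $\mathcal L$. Theorem 2.2 gives

$$\operatorname{dist}(A,\mathcal F)\lesssim\varepsilon^{2^{-s}}.\tag{5}$$

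This is enough if $s\le T-2$. So assume $s=T-1$. Then $Z^\top Z=I$ and $\dim E_j=T-j$.

Choose an orthonormal basis in which $E_j=\operatorname{span}(e_{j+1},\dots,e_T)$. After scaling, $\langle Q_k,H\rangle$ equals $H_{kk}$ plus a linear function of the first $k-1$ columns of $H$. In particular $Q_1=e_1e_1^\top$. On $\mathcal L$, the trace $\operatorname{tr}H=\langle Z,ZH\rangle=\langle y-b,b\rangle$ is constant. Hence $\mathcal F$ is a single matrix $A_*$, a positive multiple of $e_Te_T^\top$.

Put $m_k=\varepsilon+\sum_{j\le k}\|Ae_j\|$ for $0\le k\le T-1$, and $D=m_{T-1}$. The trace constraint gives $\|A-A_*\|\lesssim D$. Since $A$ is bounded and PSD, and $\langle Q_k,A\rangle=O(\varepsilon)$,

$$\|Ae_k\|^2\lesssim A_{kk}\lesssim m_{k-1},\qquad m_k^2\lesssim m_{k-1}\qquad(1\le k\le T-1).\tag{6}$$

**Step 2: separation of scales.** The path $A=A(\varepsilon)$ is semialgebraic by (1). Near zero, a semialgebraic function either vanishes identically or is asymptotic to a nonzero multiple of a power of $\varepsilon$. Write $m_k\asymp\varepsilon^{\mu_k}$ and $A_{kk}\asymp\varepsilon^{\alpha_k}$. Then $\mu_0=1$, $\mu_k\ge\mu_{k-1}/2$ and $\alpha_T=0$.

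Suppose, for a contradiction, that

$$\mu_{T-1}<\frac1{2^{T-1}-1}.\tag{7}$$

With $\kappa=2^{T-1}/(2^{T-1}-1)\le2$, we get $2^{-k}\le\mu_k<\kappa2^{-k}$. The $\mu_k$ are thus strictly decreasing, so $\|Ae_k\|\asymp m_k$. Now (6) gives

$$2^{1-k}\le\alpha_k<\kappa2^{1-k}\qquad(1\le k\le T-1).$$

Hence $\alpha_2>\dots>\alpha_T=0$. Put $\alpha=\alpha_2$. For $T\ge3$ we have $\alpha<2/3$ and $\mu_{T-1}<1/3$. For $T=2$ we have $\alpha=0$ and $\mu_1<1$. In both cases

$$\alpha<1,\qquad\varepsilon^{-\alpha}\lesssim D/\varepsilon.\tag{8}$$

Split off the first coordinate:

$$A=\begin{pmatrix}a&r^\top\\ r&B\end{pmatrix},\qquad\rho=r^\top B^{-1}r<a.$$

By (6) and Lemma A.1(c), $a\asymp\varepsilon$. We will show that $\rho\lesssim\varepsilon D$.

**Step 3: averaging along the path.** Define

$$\Gamma(\eta)=\operatorname{diag}(\eta^{\alpha_2/2},\dots,\eta^{\alpha_T/2}),\qquad\bar A(\eta)=\int_0^1A(t\eta)\,dt,$$

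and let $\bar r,\bar B$ be the blocks of $\bar A$. The matrix $\Gamma(\eta)^{-1}B(\eta)\Gamma(\eta)^{-1}$ is bounded and semialgebraic. As $\eta\to0$ it converges to a PSD matrix $B_0$ with positive diagonal. Therefore

$$\Gamma(\eta)^{-1}\bar B(\eta)\Gamma(\eta)^{-1}\longrightarrow\int_0^1\Gamma(t)B_0\Gamma(t)\,dt.$$

This limit is positive definite. Indeed, a null vector $v$ satisfies $B_0\Gamma(t)v=0$ for all $t\in(0,1]$. The exponents $\alpha_j$ are distinct, so $v_jB_0e_j=0$ for each $j$, which forces $v=0$. Thus, for some $c>0$ and all small $\eta$,

$$\bar B(\eta)\succeq c\,\Gamma(\eta)^2.\tag{9}$$

Next let $\psi(\varepsilon)=\|\Gamma(\varepsilon)^{-1}r(\varepsilon)\|^2$. Since $B\preceq O(1)\Gamma^2$, we have $\psi\lesssim\rho\lesssim\varepsilon$. Also $r\ne0$ for small $\varepsilon$, because $\mu_1<1$. Hence $\psi\asymp\varepsilon^\beta$ with $\beta\ge1$. For $t\le1$ we have $\|\Gamma(\eta)^{-1}r(t\eta)\|^2\le\psi(t\eta)\lesssim\eta^\beta$. Taking $\eta=\theta\varepsilon$ with $\theta\in(0,1]$ gives

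$$\|\Gamma(\eta)^{-1}\bar r(\eta)\|^2\lesssim\theta\,\rho(\varepsilon),\tag{10}$$

with a constant independent of $\theta$.

**Step 4: a competitor.** Let $L=\{H\in S^T:\mathcal M(ZH)=0\}$, the direction space of $\mathcal L$. Let $A'$ be the orthogonal projection of $\bar A(\theta\varepsilon)$ onto $A(\varepsilon)+L$. Both $\bar A(\theta\varepsilon)$ and $A(\varepsilon)$ are within $O(\varepsilon)$ of $\mathcal L$ and within $O(D)$ of $A_*$. Also $Q_1$ is orthogonal to $L$. Consequently

$$A'=\bar A(\theta\varepsilon)+O(\varepsilon),\qquad\|A'-A\|\lesssim D,\qquad A'_{11}=a.$$

Let $r',B'$ be the other blocks of $A'$. For fixed $\theta$ and small $\varepsilon$, (9) and $\alpha<1$ give $B'\succeq\frac c2\Gamma(\theta\varepsilon)^2$. By (10),

$$\rho':=r'^\top B'^{-1}r'\le C_1\theta\rho+C_1\varepsilon^2(\theta\varepsilon)^{-\alpha},$$

with $C_1$ independent of $\theta$. Fix $\theta$ with $C_1\theta\le1/8$. For small $\varepsilon$ we then have $\rho'\le a/2$, so $A'\succ0$. We also have $\|B'^{-1}r'\|^2\le\|B'^{-1}\|_{\rm op}\,\rho'\le\rho'/a$.

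Block inversion, together with $(1+z)/(1-z)\le1+4z$ on $[0,\frac12]$, yields

$$\operatorname{tr}A'^{-1}=\operatorname{tr}B'^{-1}+\frac{1+\|B'^{-1}r'\|^2}{a-\rho'}\le\frac1a+\frac{\rho}{2a^2}+O(\varepsilon^{-\alpha}).$$

On the other hand, $\operatorname{tr}A^{-1}\ge1/(a-\rho)\ge1/a+\rho/a^2$. Hence

$$\frac{\rho}{2a^2}\le\operatorname{tr}A^{-1}-\operatorname{tr}A'^{-1}+O(\varepsilon^{-\alpha}).\tag{11}$$

**Step 5: optimality.** Let $H=A'-A\in L$. Then $\langle Z^\top U,H\rangle=\langle u,\mathcal M(ZH)\rangle=0$. Convexity of $\operatorname{tr}A^{-1}$, (3) and Lemma A.1(c) give

$$\operatorname{tr}A^{-1}-\operatorname{tr}A'^{-1}\le\langle A^{-2},H\rangle=-\varepsilon^{-3}\langle U^\top U,H\rangle\lesssim D/\varepsilon.$$

With (8) and (11), this proves $\rho\lesssim\varepsilon D$. Since $\|r\|^2\lesssim\rho$, it follows that $m_1^2\lesssim\varepsilon D$. Therefore

$$1+\mu_{T-1}\le2\mu_1\le2^{T-1}\mu_{T-1},$$

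which contradicts (7). ∎

## The Trace Penalty: Lower Bounds

Both examples are analyzed through the following lemma.

**Lemma A.2.** *Let $N\ge1$, $\Lambda\ge2$ and $\varepsilon\in(0,1]$. For $1\le k\le N$, let $x_k\in\mathbb R$, $\pi_k>0$ and $\eta_k=(\varepsilon^3/\pi_k)^{1/2}$. Assume that $\pi_1\le\Lambda\varepsilon$ and*

*(i) $\varepsilon^2\le\Lambda\pi_N(|x_N|+\eta_N)$;*

*(ii) $\pi_{k+1}\le\Lambda\pi_k(|x_k|+\eta_k)+\Lambda\varepsilon^2$ for $k<N$;*

*(iii) $|x_k|\le\Lambda(x_{k+1}^2+\eta_{k+1})$ for $k<N$.*

*Then $\varepsilon+\max_k|x_k|>2^{-10}\Lambda^{-8}\,\varepsilon^{1/(2^N-1)}$.*

*Proof.* Put $D=\varepsilon+\max_k|x_k|$ and $\zeta=\varepsilon^{1/(2^N-1)}$. Suppose $D\le2^{-10}\Lambda^{-8}\zeta$.

By (i), either $\varepsilon^2\le2\Lambda\pi_ND$ or $\pi_N\ge\varepsilon/(4\Lambda^2)$. In both cases

$$\pi_N\ge\frac{\varepsilon^2}{4\Lambda^2D}\ge2\Lambda\varepsilon^2,\qquad\eta_N\le\eta:=2\Lambda\sqrt{\varepsilon D}\le2\Lambda D.$$

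If $\pi_{k+1}\ge\pi_N$, then (ii) implies

$$\pi_{k+1}\le2\Lambda\big(\pi_k|x_k|+\sqrt{\varepsilon^3\pi_k}\big).\tag{12}$$

The right side increases with $\pi_k$. At $\pi_k=\pi_{k+1}$ it is at most $6\Lambda^2D\pi_{k+1}<\pi_{k+1}$. So $\pi_k>\pi_{k+1}$. By downward induction, (12) holds for all $k<N$ and every $\eta_k$ is at most $\eta$.

Let $\xi_k=|x_k|+\eta$. Chaining (i), (12) and $\pi_1\le\Lambda\varepsilon$ gives

$$\varepsilon\le\Lambda(2\Lambda)^N\prod_{k=1}^N\xi_k.\tag{13}$$

By (iii), $\xi_k\le\Lambda\xi_{k+1}^2+2\Lambda\eta$. Since $\varepsilon\zeta=\zeta^{2^N}$, we have $2\Lambda\eta\le\zeta^{2^{N-1}}/(8\Lambda^2)$. Starting from $\xi_N\le3\Lambda D\le\zeta/(4\Lambda^2)$, downward induction gives

$$\xi_k\le\zeta^{2^{N-k}}/(4\Lambda^2).$$

Hence $\prod_k\xi_k\le\varepsilon(2\Lambda)^{-2N}$, and (13) gives $1\le\Lambda(2\Lambda)^{-N}$, which is false. ∎

*Proof (Theorem 3.3).* In both examples, $\|\mathcal M\|$ and $\|y\|$ are polynomial in $T$. Throughout this proof, implied constants are bounded by a fixed power of $T$. Induction on $k$ enters the estimates only through Lemma A.2.

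**Common part.** We will check that $Z=\binom{0}{I}$, with row $0$ equal to zero, and that $\mathcal F$ is a single singular matrix $A_*$. Lemma A.1(c) then gives $\|A-A_*\|\gtrsim\varepsilon$. To prove

$$\|A-A_*\|\gtrsim\varepsilon^{1/(2^N-1)},\tag{14}$$

we may therefore assume that $\varepsilon$ is below a suitable fixed negative power of $T$, and that $\|A-A_*\|\le\frac12$. It suffices to verify the hypotheses of Lemma A.2, with $\Lambda=T^{O(1)}$, for entries $x_k$ of $A$ that vanish in $A_*$.

We use two consequences of (3). First, for $z\ne0$ and $\pi=z^\top Pz$,

$$\|A\,Pz/\pi\|=(\varepsilon^3/\pi)^{1/2}.\tag{15}$$

Second, Cauchy–Schwarz gives $z_t^2\le(z^\top Az)(A^{-1})_{tt}$ and $((A^{-1})_{tt})^2\le(A^{-2})_{tt}$. Hence

$$|z_t|=1\ \text{ and }\ z^\top Az\lesssim\varepsilon\quad\Longrightarrow\quad P_{tt}\gtrsim\varepsilon.\tag{16}$$

In both examples, (16) will give $P_{11}\gtrsim\varepsilon$ for all $\delta\le1$. Then $\|W-W_*\|\gtrsim\|u\|\gtrsim\|P\|\gtrsim\varepsilon$, which shows that the exponent of Proposition 3.2 is attained. It also gives

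$$\|A-A_*\|\le\|W-W_*\|+O(\varepsilon)\lesssim\|W-W_*\|.$$

So (14) implies the theorem.

**Example I.** Take $Z=\binom0I$, $A_*=e_Te_T^\top$ and $W_*=ZA_*$. Then $b=e_T$ and $\mathcal M^*(y-b)=Z$, so $W_*$ is optimal. The equations in (2) are

$$A_{11}=0,\qquad A_{k+1,k+1}=A_{kT}\quad(k<N),\qquad\operatorname{tr}A=1.\tag{17}$$

For a PSD matrix they force rows $1,\dots,N$ to vanish in turn. So $\mathcal F=\{A_*\}$.

Each row of $Z-\mathcal M^*u$ is supported on $\{k,T\}$ for a single $k$. Thus $P_{jk}=0$ for distinct $j,k\le N$. The remaining entries are

$$\begin{aligned}P_{kk}&=2u_k+2u_T+O(\|u\|^2)&&(k\le N),&\qquad P_{TT}&=2u_T+O(\|u\|^2),\\ P_{kT}&=-u_{k+1}+O(\|u\|^2)&&(k<N),&P_{NT}&=-u_1^2.\end{aligned}\tag{18}$$

By Lemma A.1, $u_T=\langle u,b\rangle=O(\varepsilon^2)$, and $A$ satisfies (17) up to $O(\varepsilon)$.

Set $x_k=A_{kT}$, $\pi_k=P_{kk}$ and $c_k=-P_{kT}/\pi_k$. Since $\pi_k\lesssim\varepsilon$, we have $\eta_k\gtrsim\varepsilon$. Identity (15) with $z=e_k$ reads $\|Ae_k-c_kAe_T\|=\eta_k$. As $A_{TT}\ge\frac12$, its coordinates $T$ and $k$ give

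$$|c_k|\le2(|x_k|+\eta_k),\qquad A_{kk}\le|c_kx_k|+\eta_k\lesssim x_k^2+\eta_k.$$

Condition (iii) follows from $x_k=A_{k+1,k+1}+O(\varepsilon)$. Condition (ii) follows from $\pi_{k+1}=2c_k\pi_k+O(\varepsilon^2)$, a consequence of (18). Finally, $A_{11}\lesssim\varepsilon$ and (16) give $P_{11}\gtrsim\varepsilon$, hence $u_1\gtrsim\varepsilon$. Since $c_N\pi_N=u_1^2$, condition (i) holds.

**Example II.** Assign orthonormal vectors to $f$ and $g$. Assign to task $k$ the vector of $t(k)$, and to $\star$ the vector of $t(N)=g$. Let $A_*$ be the Gram matrix of this assignment, and take $Z=\binom0I$ and $W_*=ZA_*$. Then $b$ is $y$ with each output $2$ replaced by $1$. So $\mathcal M^*(y-b)=Z$, and $W_*$ is optimal.

Write $x_0=0$ and $x_k=A_{k,t(k+1)}$ for $1\le k\le N$. The equations in (2) are

$$A_{tt}=1\ \ (\text{all }t),\qquad A_{fg}=0,\qquad A_{k,t(k)}=1-x_{k-1},\qquad A_{N\star}=1.\tag{19}$$

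View a PSD solution as a Gram matrix of unit vectors. If $x_{k-1}=0$, then $k$ and $t(k)$ have the same vector, so $x_k=0$. Hence $\mathcal F=\{A_*\}$. The barrier minimizer satisfies (19) up to $O(\varepsilon)$.

Denote the coordinates of $u$ by $v_t,u_0,u_k,u_\star$, following the four rows of the table. The columns of $U$ are

$$\begin{aligned}Ue_k&=v_ke_k,&Ue_f&=v_fe_f+u_0e_g+\sum_{k\text{ odd}}u_k(e_{k-1}+e_k),\\ Ue_\star&=v_\star e_\star+u_\star(e_0+e_N),\qquad&Ue_g&=v_ge_g+\sum_{k\text{ even}}u_k(e_{k-1}+e_k),\end{aligned}$$

where $1\le k\le N$. Apart from $P_{fg}$, the only off-diagonal entries of $P$ that can be nonzero are, up to symmetry,

$$P_{k,t(k)}=(1-v_k)u_k,\qquad P_{k,t(k+1)}=(1-v_k)u_{k+1}\quad(k<N),$$

$$P_{N\star}=(1-v_N)u_\star,\qquad P_{\star f}=-u_\star u_1,\qquad P_{\star g}=-u_\star u_N.$$

We first treat task $\star$. Applying (16) to $e_N-e_\star$ gives $P_{\star\star}\gtrsim\varepsilon$. With $\tau=-P_{N\star}/P_{\star\star}$, we have

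$$Pe_\star/P_{\star\star}=e_\star-\tau e_N+O(\varepsilon).$$

Coordinate $N$ of (15) gives $A_{N\star}-\tau A_{NN}=O(\varepsilon)$. Thus $\tau=1+O(\varepsilon)$ and $|u_\star|\gtrsim\varepsilon$.

Now set $z_k=e_k$ for $k<N$, $z_N=e_N+\tau e_\star$, and $\pi_k=z_k^\top Pz_k$. Then $0<\pi_k\le P_{kk}\lesssim\varepsilon$, so $\eta_k\gtrsim\varepsilon$. The $\star$ coordinate of $Pz_N$ vanishes. For every $k\le N$ we can therefore write

$$Pz_k/\pi_k=e_k-c_ke_{t(k)}-c_k'e_{t(k+1)},$$

and the entries of $P$ listed above give

$$\pi_k|c_k|\lesssim|u_k|,\qquad|u_{k+1}|\lesssim\pi_k|c_k'|\quad(k<N),\qquad\pi_Nc_N'=\tau u_\star u_1.\tag{20}$$

The $\{f,g\}$ block of $A$ is $I+O(\varepsilon)$. Coordinates $f$ and $g$ of (15) then yield

$$c_k=1-x_{k-1}+O(\eta_k),\qquad c_k'=x_k+O(\eta_k).\tag{21}$$

Coordinate $k$ yields $1-(1-x_{k-1})^2-x_k^2=O(\eta_k)$. Since $|x_{k-1}|\le\frac12$, this proves (iii).

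By (21), either $|c_k|\ge\frac14$ or $\eta_k\gtrsim1$. In both cases $\pi_k\lesssim|u_k|+\varepsilon^3$. Together with (20) and (21), this proves (ii).

Finally, (16) applied to $e_1-e_f$ gives $\pi_1=P_{11}\gtrsim\varepsilon$, so $|u_1|\gtrsim\varepsilon$. The last relation in (20) gives $\pi_N|c_N'|\gtrsim\varepsilon^2$, and (i) follows from (21). ∎

Example I also proves Theorem 3.1(b) for $p=1$.

## Arbitrary Spectral Barriers

*Proof (Theorem 3.4).* Constants now depend only on $T$. Let $\Delta=\|W-W_*\|+\|A-A_*\|$. Since $A_*$ is singular, $\lambda_{\min}(A)\le\Delta$. We may therefore assume that $\Delta$ is below a small constant.

Put $u=\mathcal MW-b=O(\Delta)$. Stationarity in $W$ gives $WA^{-1}=Z-\mathcal M^*u$. For skew-symmetric $S$, the rotations $A\mapsto e^{tS}Ae^{-tS}$ leave $G$ unchanged. Stationarity along them shows that $A$ commutes with $W^\top W$.

Set

$$\kappa=1-u_T,\qquad w=(u_1,\dots,u_N,0)/\kappa,\qquad\omega=\max_k|w_k|\lesssim\Delta.$$

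As $\mathcal M^*e_T=Z$, we have $W=\kappa(Z-\mathcal M^*w)A$. The matrix

$$P'=I-(Z-\mathcal M^*w)^\top(Z-\mathcal M^*w)=I-\kappa^{-2}A^{-1}W^\top WA^{-1}$$

commutes with $A$. It has the zero pattern and the entries (18) found in Example I, with $w$ in place of $u$.

The first $N$ coordinates of $\mathcal MW=b+u$ give $A_{11}=O(\omega)$ and $A_{k+1,k+1}=A_{kT}+O(\omega)$ for $k<N$. Since $A_{kT}^2\lesssim A_{kk}$,

$$0<\lambda_{\min}(A)\lesssim\omega,\qquad A_{kk}\lesssim\omega^{2^{1-k}}\quad(k\le N).$$

The top eigenvalue of $A$ is simple and close to one. Normalize its eigenvector $z$ by $z_T=1$. For $k\le N$ we have $|z_k|\lesssim\Delta$, and also $|z_k|\lesssim A_{kk}^{1/2}\lesssim\omega^{2^{-k}}$. By commutation, $P'z=\nu z$ for some $\nu\in\mathbb R$.

Row $k<N$ of this equation gives $|w_{k+1}|\lesssim(|w_k|+|\nu|)|z_k|+\omega^2$. By induction,

$$|w_k|\lesssim\omega^{2-2^{1-k}}+\Delta|\nu|\qquad(k\le N).$$

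Row $T$ then gives

$$|\nu|\lesssim\omega^2+\sum_{k<N}|w_{k+1}||z_k|\lesssim\omega^2+\Delta|\nu|,$$

so $|\nu|\lesssim\omega^2$. In particular $|w_k|\lesssim\omega^{3/2}$ for $k\ge2$, which forces $\omega=|w_1|$.

Row $N$ now reads

$$\omega^2=w_1^2=(P'_{NN}-\nu)z_N\lesssim\omega^{2-2^{1-N}}\Delta.$$

Therefore $\Delta\gtrsim\omega^{2^{1-N}}\gtrsim\lambda_{\min}(A)^{2^{2-T}}$. ∎

*Proof (Corollary 3.5).* If $Z^\top Z=I$, then $\lambda_{\min}(A_\delta)\gtrsim\delta^{2/3}$, and the bound follows from Theorem 3.1(a). Otherwise $s\le T-2$ in (5). Since $\lambda_{\min}(A_\delta)\ge\delta$, we obtain the exponent $\frac23\,2^{2-T}$, which is at least $1/(2^{T-1}-1)$ for $T\ge3$. The last assertion follows from Theorem 3.4, because $2^{2-T}<2/(2^{T-1}-1)$. ∎
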